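# Generic Farkas type theorems for C¹ programs in separable Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider C¹ programs in separable Hilbert spaces whose constraints are given by arbitrary closed convex sets, possibly without interior points. For an open dense set of constraint mappings, in the Whitney C¹ topology, the Fritz John rule holds at all local minimizers of every C¹ objective. If the objective varies too, in the uniform C¹ topology, then for a residual set of problems every local minimizer satisfies Robinson's condition, the linearized Farkas equation and the Kuhn–Tucker rule. No compactness or Fredholm hypothesis is made.

**Key words:** Farkas type theorems, Lagrange multipliers, constraint qualifications, genericity.

**Classification:** 90C48, 49K27, 46T20

## 1. Introduction

We study the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad x\in P,\ G(x)\in Q,\tag{1}$$

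where $P\subset E$ and $Q\subset F$ are closed convex subsets of separable Hilbert spaces and $f$, $G$ are of class $C^1$. At a feasible point $x$, put $A=G'(x)$, and let $P_x$, $Q_x$ be the cones generated by $P-x$, $Q-G(x)$. The statements of interest are the Farkas equation

$$(P_x\cap A^{-1}Q_x)^o=P_x^o+A^*(Q_x^o)\tag{2}$$

and the Fritz John rule

$$0\in\lambda f'(x)+A^*v+P_x^o\quad\text{for some }\lambda\ge0,\ v\in Q_x^o,\ (\lambda,v)\ne(0,0).\tag{3}$$

With $\lambda=1$, (3) is the Kuhn–Tucker rule.

The cones $P_x$, $Q_x$ need not be closed. Schirotzek's theorem for non-closed sets [15] gives (2) if $\overline{P_x}\cap A^{-1}(\operatorname{int}Q_x)\neq\emptyset$. This hypothesis excludes equality constraints and pointwise inequalities in $L^2$. The usual substitutes are Robinson's condition [14], [19],

$$0\in\operatorname{int}\big(G(x)+A(P-x)-Q\big),\tag{4}$$

and, for (3) alone, the finite codimensionality condition of optimal control theory (cf. [11], [12]),

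$$\operatorname{int}(AP-Q+V)\neq\emptyset\quad\text{for some finite dimensional subspace }V\subset F.\tag{5}$$

Without some such assumption even (3) may fail [6].

It is therefore natural to ask whether multipliers are the rule or the exception. For finitely many smooth constraints in $\mathbb R^n$ they are the rule, by Sard's theorem [18], [9]. Generic results for linear mappings and general convex sets in finite dimensions are given in [5], [8], [16].

The argument by Sard's theorem breaks down in Hilbert space. For example, let $(y_n)$ be dense in the unit ball of $\ell^2$. The well-known polynomial $G(x)=\sum x_n^2y_n$ maps $\ell^2$ onto $\ell^2$, and all its derivatives are compact (cf. [2]). With $P=\ell^2$ and $Q=\{0\}$, every translate of $G$ has feasible points and violates (5) at all of them.

Theorem 1 shows that, for arbitrary closed convex $P$ and $Q$, a non-linear perturbation which is small in the Whitney $C^1$ topology nevertheless makes (5) hold at all feasible points simultaneously. This property is stable. Thus the Fritz John rule holds for an open dense set of constraint mappings and for every $C^1$ objective.

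Theorem 2 passes from (5) to (4). For a residual set of pairs $(f,G)$, every local minimizer satisfies (4), (2) and the Kuhn–Tucker rule. Moreover, each of these problems has a unique solution whenever its value is finite.

We know of no earlier result of this kind for general convex sets in infinite dimensions. The genericity is with respect to all $C^1$ mappings; nothing is asserted about narrower classes of data or about $C^2$ topologies. Nor do we claim that (4) holds generically at all feasible points.

## 2. Notation and terminology

Throughout, $E$ and $F$ are real separable Hilbert spaces, and $P\subset E$, $Q\subset F$ are nonempty closed convex sets. After translations we may assume that $0\in P$ and $0\in Q$.

We write $X^o$ for the polar of $X$, $A^*$ for the adjoint of $A\in L(E,F)$, and $B(x,r)$ for a closed ball. We put $P_n=P\cap B(0,n)$ for $n\in\mathbb N$, and define $Q_n$ and $V_n$ likewise. A point is *feasible* for $G$ if it lies in $P\cap G^{-1}Q$. A feasible point is *regular* if it satisfies (4). The *value* of $(f,G)$ is the infimum in (1).

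For a $C^1$ mapping $H$ put $|H|(x)=\|H(x)\|+\|H'(x)\|$. The space $C^1(E,F)$ carries the *Whitney topology*. Its basic neighbourhoods are the sets $\{G_1: |G_1-G|<\varepsilon\}$, where $\varepsilon$ is a positive continuous function on $E$. For each open set $O\subset E\times F\times L(E,F)$,

$$\{G:\ (x,G(x),G'(x))\in O\text{ for all }x\}\quad\text{is open.}\tag{6}$$

The space $C^1(E,\mathbb R)$ of objectives carries the *uniform topology*, defined in the same way with constant $\varepsilon$. Let $\mathcal X=C^1(E,\mathbb R)\times C^1(E,F)$. Both $C^1(E,F)$ and $\mathcal X$ are Baire spaces. Indeed, the centres of nested sets $\{|\cdot-G_n|\le\varepsilon_n\}$ with $\varepsilon_n\le2^{-n}$ converge uniformly, together with their derivatives, to a common element.

We use countable locally finite $C^1$ partitions of unity on $E$. We also use the stability of the semi-Fredholm index under small perturbations and under perturbations of finite rank. In addition we need three known results.

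**(A)** (Robinson [14], Zowe–Kurcyusz [19]; see [3, Sections 2.3 and 3.1].) Let $x$ be a regular point of $G$. Given a neighbourhood of $x$, all mappings sufficiently close to $G$ have a feasible point in it. If $x$ is a local minimizer of (1), then (3) holds with $\lambda=1$.

**(B)** (Smale [17].) A $C^1$ Fredholm mapping of negative index, defined on an open subset of a separable Banach space, has a meagre image.

**(C)** (Deville–Godefroy–Zizler [7].) Let $p$ be continuous and bounded below on a nonempty closed set $S\subset E$, and let $\sigma>0$. Then there is $\varphi\in C^1(E,\mathbb R)$ with $|\varphi|\le\sigma$ such that $p+\varphi$ attains its minimum on $S$.

Finally, fix a smooth function $\chi:\mathbb R\to[0,1]$ which equals $1$ on $(-\infty,1]$, vanishes on $[2,\infty)$, and satisfies $-2\le\chi'\le0$.

**Lemma 1.** *If $r:E\to(0,\infty)$ is locally bounded away from zero, then there is a positive $\rho\in C^1(E,\mathbb R)$ with $|\rho|\le r$.*

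*Proof.* Cover $E$ by balls $B(c_i,s_i)$, $i\ge1$, such that $r\ge r_i>0$ on $B(c_i,2s_i)$. Put $\rho(x)=\sum_i\gamma_i\chi(\|x-c_i\|/s_i)$, where $\gamma_i(1+2/s_i)=2^{-i}\min(1,r_i)$. ∎

## 3. Results concerning linear mappings

Let $\mathcal F$ denote the set of all $A\in L(E,F)$ that satisfy (5). It is clearly invariant under perturbations of finite rank.

**Lemma 2.**

*(i) For each finite dimensional $V\subset F$, the set $\{(z,A): z\in\operatorname{int}(AP-Q+V)\}$ is open. In particular, $\mathcal F$ is open, and (4) is an open condition on $(x,G(x),A)$.*

*(ii) If $A\in\mathcal F$, then $Y=\operatorname{span}(AP-Q)$ is closed and of finite codimension, and $AP-Q$ has interior points relative to $Y$.*

*(iii) Let $A\notin\mathcal F$. For each finite dimensional $V\subset F$, each $n$ and each $\eta>0$, there is a unit vector $v\perp V$ such that $\langle Ap-q,v\rangle\ge-\eta$ for all $p\in P_n$, $q\in Q_n$.*

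*Proof.* (i) The sets $D_n=AP_n-Q_n+V_n$ are convex and weakly compact, and they increase to $D=AP-Q+V$. Let $z\in\operatorname{int}D$. By Baire's theorem, some $D_n$ has an interior point $z'$. Since $z+\tau(z-z')\in D$ for small $\tau>0$, we get $B(z,s)\subset D_m$ for some $m$ and some $s>0$.

Suppose that $m\|A_1-A\|+\|z_1-z\|\le s/2$. Then the support function of the closed convex set $A_1P_m-Q_m+V_m-z_1$ is at least $\frac s2\|\cdot\|$. Hence this set contains $B(0,s/2)$.

(ii) Put $C=AP-Q$. Choose $V$ and $n$ such that $D_n$ has interior points, and write $V=(V\cap Y)\oplus W$. Then $F=Y\oplus W$ algebraically. The projection onto $W$ along $Y$ is bounded on $D_n$, hence continuous. So $Y$ is closed. Moreover, $C+K$ has interior points in $Y$ for some bounded set $K\subset V\cap Y$.

Choose a polytope $\Delta\subset C$ such that the span of $\Delta-\Delta$ contains $V\cap Y$. Let $d$ be a relatively interior point of $\Delta$. For small $\tau>0$,

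$$\tau(C+K)+(1-\tau)d\subset\tau C+(1-\tau)\Delta\subset C,$$

which proves (ii).

(iii) The closed convex set $AP_n-Q_n+V$ has no interior points. So it omits some $z$ with $\|z\|<\eta$. Separating $z$ from it gives $v$. ∎

Part (ii) is a form of a theorem of Borwein, Lucet and Mordukhovich [4]. The next statement is also known, and we include its short proof.

**Lemma 3.** *Equation (2) holds at every regular point.*

*Proof.* Only one inclusion needs proof. Let $u$ belong to the left-hand side of (2), and put

$$h(z)=\inf\{-\langle p,u\rangle:\ p\in P_x,\ Ap-z\in Q_x\}.$$

Then $h$ is convex and $h(0)=0$. By the proof of Lemma 2 (i) with $V=\{0\}$, $h$ is bounded above near $0$. Hence it has a subgradient $-v$ at $0$. This means that $\langle p,u\rangle\le\langle Ap-q,v\rangle$ for all $p\in P_x$, $q\in Q_x$. Thus $v\in Q_x^o$ and $u-A^*v\in P_x^o$. ∎

Let $Z$ be the closed linear span of $\Gamma=P\times Q$. Define $L_A:Z\to F$ by $L_A(x,y)=Ax-y$. If $A\in\mathcal F$, the range of $L_A$ is the space $Y$ of Lemma 2 (ii). So $L_A$ is semi-Fredholm, with index $\dim\ker L_A-\operatorname{codim}Y$.

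We call $A$ *admissible* if $A\in\mathcal F$ and this index is non-negative, the value $+\infty$ being allowed. The admissible operators form an open set, which is invariant under perturbations of finite rank.

**Lemma 4.** *Every admissible $A$ is a limit of operators $A_1$ with $\operatorname{int}(A_1P-Q)\ne\emptyset$.*

*Proof.* Let $c=\operatorname{codim}Y$. By Lemma 2 (ii) and Baire's theorem, some set $L_A(P_n\times Q_n)$ contains a ball of $Y$. Let $w$ be its centre. Every $y\in Y$ then has a preimage in $\operatorname{span}\Gamma$ of norm at most $M\|y\|$, with $M$ fixed. Consequently $N=\ker L_A\cap\operatorname{span}\Gamma$ is dense in $\ker L_A$, and so $\dim N\ge c$.

Each element of $N$ is a multiple of some $z_1-z_2$ with $z_1,z_2\in\Gamma$ and $L_Az_1=L_Az_2$. For small $\tau>0$ there is $z_3\in\Gamma$ with $L_A(\tau z_1+(1-\tau)z_3)=w$. The same equation holds with $z_2$ in place of $z_1$. Hence $N$ is spanned by differences of points of $\Gamma\cap L_A^{-1}(w)$.

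The projection onto $E$ is injective on $\ker L_A$. Therefore there are affinely independent points $p_0,\dots,p_c\in P$ with $Ap_k-w\in Q$. Choose a bounded linear mapping $R:E\to Y^\perp$ such that $Rp_0,\dots,Rp_c$ are affinely independent. Put $A_1=A+tR$ with $t\ne0$.

The set $C_1=A_1P-Q$ contains the points $w+tRp_k$, so its span contains $Y^\perp$. Also, $C_1+Y^\perp=AP-Q+Y^\perp$ has interior points. Thus $A_1\in\mathcal F$ and $\operatorname{span}C_1=F$. By Lemma 2 (ii), $C_1$ has interior points. Now let $t\to0$. ∎

## 4. Results concerning condition (5)

Let $(e_n)_{n\geq1}$ be an orthonormal basis of $E$, continued by zeros if $E$ is finite dimensional. Put $x_n=\langle x,e_n\rangle$. For $j\ge0$, put $E_j=\operatorname{span}\{e_1,\dots,e_j\}$ and $t_j(x)=\operatorname{dist}(x,E_j)$.

**Lemma 5.** *Let $\delta\in C^1(E,\mathbb R)$ be positive with $\|\delta'\|\le1$. There are $C^1$ mappings $\Psi,T:E\to E$ with $\Psi(x)+T(x)=x$, and $C^1$ functions $\omega_j:E\to[0,1]$, $j\ge0$, with the following properties.*

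*(i) Locally, $\Psi$ has finite dimensional range and only finitely many $\omega_j$ are non-zero.*

*(ii) $\|\Psi(x)\|\le\|x\|$, $\ \|T\|\le2\delta$, $\ \|\Psi'\|\le13$, $\ \|T'\|\le13$ and $\|\omega_j'\|\le14/\delta$.*

*(iii) For each $x$ there is $j$ with $\omega_j(x)=1$ and $\Psi(x)\in E_j$.*

*Proof.* Put $\chi_j=\chi(t_j/\delta)$ and $\bar\chi_j=\chi(2t_j/\delta)$. These are $C^1$ functions, since they are constant near the zeros of $t_j$. As $t_j$ is 1-Lipschitz and $\chi'$ is supported in $[1,2]$, we have $\|\chi_j'\|\le6/\delta$ and $\|\bar\chi_j'\|\le8/\delta$. Define

$$\Psi(x)=\sum_{n\ge1}(1-\chi_{n-1}(x))\,x_ne_n,\qquad \omega_0=\chi_0,\qquad \omega_j=\chi_j\,(1-\bar\chi_{j-1})\quad(j\ge1),$$

and put $T(x)=x-\Psi(x)$. Each point has a neighbourhood on which $t_j<\delta/2$ for all large $j$. This gives (i).

Fix $x$, and let $m$ be the least index with $t_m(x)<2\delta(x)$. For $n\le m$, both $\chi_{n-1}$ and its derivative vanish at $x$. Hence $\|T(x)\|\le2\delta(x)$, and

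$$\Big\|\sum_n(\chi'_{n-1}(x)h)\,x_ne_n\Big\|\le\frac6{\delta(x)}\,t_m(x)\|h\|\le12\|h\|.$$

The estimates in (ii) follow. For (iii), take the least $j$ with $t_j(x)\le\delta(x)$. ∎

We come to the principal result.

**Theorem 1.** *Let $E$, $F$ be separable Hilbert spaces, and let $P\subset E$, $Q\subset F$ be nonempty closed convex sets. Let $\mathcal A$ be the set of all $G\in C^1(E,F)$ such that $G'(x)$ is admissible, and in particular satisfies (5), at every feasible point $x$. Then $\mathcal A$ is open and dense in the Whitney topology.*

*Proof.* By (6), $\mathcal A$ is open. So is the larger set $\mathcal A_0$ of all mappings that satisfy (5) at every feasible point.

Let $G\in C^1(E,F)$, and let $\varepsilon:E\to(0,1]$ be continuous. In Steps 1–4 we construct $\tilde G\in\mathcal A_0$ with $|\tilde G-G|\le81\varepsilon$. Step 5 passes from $\mathcal A_0$ to $\mathcal A$.

*Step 1: a field of operators.* Using a partition of unity $(\psi_l)$, choose operators $M_l$ such that $A(x)=\sum_l\psi_l(x)M_l$ satisfies

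$$\|A(x)-G'(x)\|\le\varepsilon(x).$$

The field $A$ is of class $C^1$, and locally it takes its values in a finite dimensional space of operators. The set $\Sigma=\{x:A(x)\notin\mathcal F\}$ is closed.

Each $a\in\Sigma$ has a bounded open neighbourhood $U$ with three properties: $G$ is bounded on $U$; the set $A(U)$ lies in a finite dimensional space of operators; and $\|A(x)-A(a)\|\le\varepsilon(x)$ on $U$. Take a partition of unity subordinate to these neighbourhoods and to $E\setminus\Sigma$. Discard the members supported in $E\setminus\Sigma$, and call the others $\varphi_i$, $i\ge1$.

Let $a_i$, $U_i$ and $\mathcal M_i$ be the point, the neighbourhood and the finite dimensional space belonging to $\varphi_i$. Put

$$A_i=A(a_i),\qquad \theta_i=1-\chi(2^{i+1}\varphi_i).$$

Thus $A_i\in\mathcal M_i\setminus\mathcal F$. The family $(\theta_i)$ is locally finite, and $\operatorname{supp}\theta_i\subset U_i$. If $x\in\Sigma$, then $\varphi_i(x)\ge2^{-i}$ for some $i$, so that $\theta_i(x)=1$. Fix integers $n_i$ with $\|x\|\le n_i$ and $\|G(x)\|+7\le n_i$ on $U_i$.

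By Lemma 1 there is a positive $C^1$ function $\delta$ such that, for all $x$ and $i$,

$$|\delta|\le\varepsilon,\qquad \delta\|A'\|\le\varepsilon,\qquad \delta\|\theta_i'\|\le1,\qquad \|G'(z)-G'(x)\|\le\varepsilon(x)\ \text{ for }z\in B(x,2\delta(x)).\tag{7}$$

Let $\Psi$, $T$, $\omega_j$ be given by Lemma 5.

*Step 2: separating vectors.* Enumerate the pairs $(i,j)$ as $(i(k),j(k))$, $k\ge1$. Put

$$\zeta_k=\theta_{i(k)}\,\omega_{j(k)},\qquad K_k=E_{j(k)}\cap B(0,n_{i(k)}),\qquad \eta_k=\tfrac17\,2^{-k}\min_{K_k}\delta.$$

The family $(\zeta_k)$ is locally finite, and $\|\zeta_k'\|\le15/\delta$. Each $K_k$ is compact, so $\eta_k>0$.

We choose unit vectors $v_k\in F$ by induction. Write $i=i(k)$. Let $V$ be the finite dimensional space spanned by the following vectors:

- the vectors $v_l$ with $l<k$;
- the vectors $MN^*v_l$ with $l<k$, $M\in\mathcal M_i$ and $N\in\mathcal M_{i(l)}$;
- a finite $\eta_k$-net of the compact set $(G-A_i)(K_k)$.

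Apply Lemma 2 (iii) to $A_i$, $V$, $n_i$ and $\eta_k$, and let $v_k$ be the resulting vector. We obtain an orthonormal family such that

$$M^*v_k\perp N^*v_l\qquad(k\ne l,\ M\in\mathcal M_{i(k)},\ N\in\mathcal M_{i(l)}),\tag{8}$$

$$\langle G(z)-A_iz,\,v_k\rangle\ge-\eta_k\qquad(z\in K_k),\tag{9}$$

$$\langle A_ip-q,\,v_k\rangle\ge-\eta_k\qquad(p\in P_{n_i},\ q\in Q_{n_i}).\tag{10}$$

*Step 3: the perturbation.* Put $b=\sum_k2^{-k}v_k$, and define

$$H(x)=\sum_k\zeta_k(x)\,\big\langle(A(x)-A_{i(k)})T(x),\,v_k\big\rangle\,v_k,$$

$$\tilde G(x)=G(\Psi(x))+A(x)T(x)-H(x)+\delta(x)\,b.$$

Empty sums are zero. The sum defining $H$ is locally finite, so $\tilde G$ is of class $C^1$.

Fix $x$. Only indices $k$ with $x\in U_{i(k)}$ contribute to $H(x)$ and $H'(x)$. For these $k$ we have $A(x)-A_{i(k)}\in\mathcal M_{i(k)}$. By (8), the vectors $d_k=(A(x)-A_{i(k)})^*v_k$ are therefore mutually orthogonal. Their norms are at most $\varepsilon(x)$. Hence

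$$\sum_k\langle h,d_k\rangle^2\le\varepsilon(x)^2\|h\|^2\qquad(h\in E),$$

however many of the sets $U_i$ overlap at $x$. It follows that $\|H\|\le2\varepsilon\delta$. Differentiating $\zeta_k$, $T$ and $A$ in turn, we also get

$$\|H'\|\le\frac{15}{\delta}\cdot2\varepsilon\delta+13\varepsilon+2\delta\|A'\|\le45\varepsilon.$$

On the segment from $\Psi(x)$ to $x$, the derivative $G'$ differs from $A(x)$ by at most $2\varepsilon(x)$. Consequently

$$\|\tilde G-G\|\le4\varepsilon\delta+2\varepsilon\delta+\delta\le7\varepsilon.$$

Since $\Psi'+T'$ is the identity, we have

$$\begin{aligned}\tilde G'(x)h-G'(x)h={}&\big(G'(\Psi(x))-G'(x)\big)\Psi'(x)h+\big(A(x)-G'(x)\big)T'(x)h\\&+(A'(x)h)T(x)-H'(x)h+(\delta'(x)h)\,b.\end{aligned}$$

So $\|\tilde G'-G'\|\le(13+13+2+45+1)\varepsilon=74\varepsilon$. Altogether $|\tilde G-G|\le81\varepsilon$.

The operators $\Psi'(x)$, $H'(x)$ and $h\mapsto(A'(x)h)T(x)$ have finite rank. By the same formula, $\tilde G'(x)-A(x)$ has finite rank. Therefore

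$$\tilde G'(x)\notin\mathcal F\iff x\in\Sigma.\tag{11}$$

*Step 4: no point of $\Sigma$ is feasible for $\tilde G$.* Suppose that $x\in P\cap\Sigma$ and $y=\tilde G(x)\in Q$. Choose $i$ with $\theta_i(x)=1$, and choose $j$ as in Lemma 5 (iii). Let $k$ be the number of the pair $(i,j)$, and put $z=\Psi(x)$. Then

$$\zeta_k(x)=1,\qquad z\in K_k,\qquad x\in P_{n_i},\qquad y\in Q_{n_i}.$$

Since $\|\delta'\|\le1$ and $\|x-z\|\le2\delta(x)$, we have $\delta(z)\le3\delta(x)$. Hence $2^{-k}\delta(x)\ge\frac73\eta_k$.

In the $v_k$-component of $\tilde G(x)$, the term $H(x)$ replaces $A(x)$ by $A_i$. That is,

$$\langle y,v_k\rangle=\langle G(z)+A_i(x-z),\,v_k\rangle+2^{-k}\delta(x).$$

By (9) and (10),

$$0=\langle G(z)-A_iz,v_k\rangle+\langle A_ix-y,v_k\rangle+2^{-k}\delta(x)\ge-2\eta_k+\tfrac73\eta_k>0.$$

This is a contradiction. In view of (11), $\tilde G\in\mathcal A_0$. Thus $\mathcal A_0$ is dense.

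*Step 5: the index.* Now let $G\in\mathcal A_0$, and let a neighbourhood of $G$ contained in $\mathcal A_0$ be given. By Lemma 1 there is a positive $C^1$ function $\rho$ such that $G+\rho b$ lies in this neighbourhood for all $b\in F$ with $\|b\|\le1$.

Let $\Omega$ be the open set of all $(x,y)\in Z$ for which $L_{G'(x)}$ is Fredholm of negative index. Define $\Phi:\Omega\to F$ by

$$\Phi(x,y)=\frac{y-G(x)}{\rho(x)}.$$

Its derivative differs from $-L_{G'(x)}/\rho(x)$ by an operator of rank at most one. By (B), there is $b\notin\Phi(\Omega)$ with $\|b\|\le1$. Put $G_1=G+\rho b$.

If $x$ is feasible for $G_1$, then $(x,G_1(x))\in Z\setminus\Omega$. Moreover $G_1'(x)\in\mathcal F$, and $G_1'(x)-G'(x)$ has rank at most one. So $G_1'(x)$ is admissible. Hence $G_1\in\mathcal A$, and the proof is complete. ∎

**Corollary 1.** *Let $G\in\mathcal A$. Every feasible point is either regular or satisfies (3) with $\lambda=0$. In particular, for every $f\in C^1(E,\mathbb R)$, the Fritz John rule holds at every local minimizer of (1).*

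*Proof.* The convex set $C=G(x)+G'(x)(P-x)-Q$ contains $0$. By Lemma 2 (ii), it has interior points or lies in a closed hyperplane. So if $0\notin\operatorname{int}C$, there is $v\ne0$ with $\langle c,v\rangle\ge0$ for all $c\in C$. This gives $v\in Q_x^o$ and $-G'(x)^*v\in P_x^o$. At a regular local minimizer, (A) applies. ∎

The case $P=E$, $Q=\{0\}$ of Theorem 1 belongs to the theory of approximate Sard theorems, and we claim no novelty for it. See Moulis [13] and, for approximation in the $C^0$ sense, Azagra, Dobrowolski and García-Bravo [1]. The mapping $\Psi$ is a variant of a device of Moulis.

General convex sets are handled by the correction $H$. It makes an approximate separation exact in one far direction. It does so with a derivative of finite rank, so that $\Sigma$ is not disturbed.

## 5. Results concerning condition (4)

**Lemma 6.** *Let $x_1$ be feasible for $G_1$, let $G_1'(x_1)$ be admissible, and let $0<\eta\le1$. For all sufficiently small $r>0$ there is $G_2\in C^1(E,F)$ with the following properties.*

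*(i) $G_2=G_1$ outside $B(x_1,4r)$, $\ \|G_2-G_1\|\le\eta r$ and $\|G_2'-G_1'\|\le\eta$.*

*(ii) $G_2$ has a feasible point $x$ with $\|x-x_1\|<\eta r$.*

*(iii) All feasible points of $G_2$ in $B(x_1,r)$ are regular.*

*Proof.* Put $y_1=G_1(x_1)$. By Lemma 4 there is $A_1$ with $\|A_1-G_1'(x_1)\|\le\eta/20$ such that

$$C=A_1(P-x_1)-(Q-y_1)$$

has an interior point $w=A_1(p-x_1)-(q-y_1)$, where $p\in P$ and $q\in Q$.

Let $r$ be so small that $\|A_1-G_1'\|\le\eta/10$ on $B(x_1,4r)$. Choose $\tau\in(0,1]$ with $\tau\|w\|\le\eta r/10$ and $\tau\|p-x_1\|<\eta r$. Put

$$\Lambda(x)=y_1+A_1(x-x_1)-\tau w,\qquad G_2(x)=G_1(x)+\chi\Big(\frac{\|x-x_1\|}{2r}\Big)\big(\Lambda(x)-G_1(x)\big).$$

On $B(x_1,4r)$ we have $\|\Lambda-G_1\|\le\eta r/2$, and (i) follows. On $B(x_1,2r)$ we have $G_2=\Lambda$. The point $x_1+\tau(p-x_1)\in P$ is mapped to $y_1+\tau(q-y_1)\in Q$, which gives (ii).

For $x\in B(x_1,r)$, the set appearing in (4) is $C-\tau w$. Since $0\in C$ and $w\in\operatorname{int}C$, we have $\tau w\in\operatorname{int}C$. This gives (iii). ∎

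The perturbation in Lemma 6 may create new feasible points with much smaller objective values. The next lemma controls this effect. It is a weighted form of the familiar principle that calm problems are dense.

**Lemma 7.** *Let $\mathcal W\subset\mathcal X$ be an open set containing a pair of finite value. Then there are $(f_1,G_1)\in\mathcal W$, a point $x_1$ feasible for $G_1$, and a positive continuous function $\rho$ such that, for $0\le\kappa\le\frac12$,*

$$x\in P,\quad\operatorname{dist}(G_1(x),Q)\le\kappa\rho(x)\quad\Longrightarrow\quad f_1(x)\ge f_1(x_1)-4\kappa.\tag{12}$$

*Proof.* Let $(f,G)\in\mathcal W$ have finite value $m$, and put $d(x)=\operatorname{dist}(G(x),Q)$. The continuous function $d$ is positive on the closed set $\{x\in P:f(x)\le m-1\}$. By Lemma 1, there are $\sigma\in(0,\frac12]$ and a positive $C^1$ function $\rho$ with two properties:

- $f>m-1$ on the closed set $S=\{x\in P:d(x)\le\rho(x)\}$;
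- $(f+\varphi,\,G-\rho b)\in\mathcal W$ whenever $|\varphi|\le\sigma$ and $\|b\|\le1$.

By (C), there is $\varphi$ with $|\varphi|\le\sigma$ such that $f+\varphi+4d/\rho$ attains its minimum on $S$, say at $x_1$. Put $t=d(x_1)/\rho(x_1)$. Comparison with the feasible points of $G$ gives

$$m-1-\sigma+4t\le m+\sigma.$$

Hence $t\le\frac12$.

Let $y_1$ be the point of $Q$ nearest to $G(x_1)$. Put

$$b=\frac{G(x_1)-y_1}{\rho(x_1)},\qquad f_1=f+\varphi,\qquad G_1=G-\rho b.$$

Then $\|b\|=t$ and $G_1(x_1)=y_1$. If $x$ satisfies the hypothesis of (12), then $d(x)\le(\kappa+t)\rho(x)$. So $x\in S$, and the choice of $x_1$ gives $f_1(x)+4(\kappa+t)\ge f_1(x_1)+4t$. ∎

**Theorem 2.** *Let $E$, $F$, $P$, $Q$ be as in Theorem 1. Give the objectives the uniform $C^1$ topology and the constraint mappings the Whitney $C^1$ topology. There is a residual, hence dense, set of pairs $(f,G)\in\mathcal X$ with the following properties.*

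*(i) If the value of (1) is finite, then (1) has exactly one solution. This solution is regular, and every feasible minimizing sequence converges to it.*

*(ii) Every local minimizer of (1) is regular. Hence it satisfies the Farkas equation (2) and the Kuhn–Tucker rule.*

*Proof.* (i) Say that a pair has *property $n$* if either its value $m$ is not finite, or there are $\gamma>0$ and a closed ball of radius at most $1/n$ such that every feasible $x$ with $f(x)\le m+\gamma$ lies in this ball and is regular.

Suppose that a pair of finite value has property $n$ for all $n$. Then every feasible minimizing sequence is a Cauchy sequence, and (i) follows. So it suffices to show that every nonempty open set $\mathcal W\subset\mathcal X$ contains a nonempty open set of pairs with property $n$.

By Theorem 1 we may assume that $G\in\mathcal A$ for all $(f,G)\in\mathcal W$. If no pair in $\mathcal W$ has finite value, there is nothing to prove. Otherwise take $f_1$, $G_1$, $x_1$, $\rho$ from Lemma 7.

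Choose $r_0,s\in(0,1]$, $\rho_0>0$ and $M\ge1$ such that the following hold:

- On $B(x_1,r_0)$ we have $\rho\ge\rho_0$, and $f_1$ is Lipschitz with constant $M$.
- $\mathcal W$ contains every pair $(f_2,G_2)$ with $|f_2-f_1|\le5s$, $|G_2-G_1|\le2s$ and $G_2=G_1$ outside $B(x_1,r_0)$.

Apply Lemma 6 with

$$\eta=\min\Big\{\frac s{4M},\ \frac{s\rho_0}{32}\Big\}$$

and a sufficiently small $r\le\min\{r_0/4,\,1/n\}$. This gives $G_2$. Put

$$f_2(x)=f_1(x)-sr\,\chi\big(2\|x-x_1\|/r\big),\qquad\kappa=sr/16,\qquad\mu=f_1(x_1).$$

Then $(f_2,G_2)\in\mathcal W$ and $\|G_2-G_1\|\le\kappa\rho/2$.

By (A), (6) and Lemma 2 (i), all pairs $(f_3,G_3)$ in some neighbourhood of $(f_2,G_2)$ satisfy the following conditions:

- (a) $|f_3-f_2|\le sr/8$ and $\|G_3-G_1\|\le\kappa\rho$;
- (b) $G_3$ has a feasible point within distance $\eta r$ of $x_1$;
- (c) all feasible points of $G_3$ in $B(x_1,r)$ are regular.

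By (a) and (12), $f_1\ge\mu-sr/4$ on the feasible set of $G_3$. Hence $f_3$ is bounded below on this set. At feasible points outside $B(x_1,r)$ we have $f_2=f_1$, and therefore

$$f_3\ge\mu-\tfrac38sr.$$

At the point given by (b), on the other hand,

$$f_3\le\mu+M\eta r-sr+\tfrac18sr\le\mu-\tfrac58sr.$$

Together with (c), these inequalities show that $(f_3,G_3)$ has property $n$, with $\gamma=sr/8$ and the ball $B(x_1,r)$.

(ii) Let $(B_l)$ be a sequence of closed balls whose interiors form a base of $E$. Apply (i) with $P\cap B_l$ in place of $P$, for each $l$ such that this set is nonempty. Intersect the resulting residual sets with the one already found.

Let $x$ be a local minimizer for a pair in this intersection. Then $x$ is a global minimizer under the constraints $x\in P\cap B_l$, $G(x)\in Q$, for some $l$. So (4) holds with $P\cap B_l$ in place of $P$, and therefore also with $P$. Now apply Lemma 3 and (A). ∎

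**Corollary 2.** *For a residual set of $G\in C^1(E,F)$, the regular points form a relatively open dense subset of the feasible set.*

*Proof.* Relative openness follows from Lemma 2 (i). For $U$ in a countable base of $E$, let $\mathcal G_U$ be the set of mappings that have a regular point in $U$. It is open, by (A), (6) and Lemma 2 (i). By Lemma 6, its closure contains every $G\in\mathcal A$ with a feasible point in $U$. It remains to remove from $\mathcal A$ the nowhere dense boundaries of the sets $\mathcal G_U$. ∎

Generic existence and uniqueness of minimizers is a familiar theme. The scheme used for that part of Theorem 2 (i) follows [7] and Ioffe, Lucchetti and Revalski [10]. What Theorem 2 adds is the regularity of the minimizers, and this rests on Theorem 1. For instance, both theorems apply to $Q=L^2_+(0,1)\times\{0\}$ with an arbitrary closed convex set $P$, where the interior point hypothesis of [15] is never satisfied.
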